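\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Optimal Scheduling for Machine Learning Tasks over Networks:\\ An Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devices that learn over a shared network can send only a small part of their data, and they must judge from each batch whether it is worth sending. This paper determines the best accuracy that any such scheduler can reach in linear regression with Gaussian data. With $K$ transmissions out of $T$ batches, the optimal loss is that of observing the weights in white Gaussian noise until the area under the learning curve equals $K\log(T/K)$. This holds in every dimension and for every prior on the unit ball, with errors that vanish uniformly as $K$ and $T/K$ grow. The lower bound allows the server to receive raw data and to draw inferences from silence. It is attained by a falling threshold on the empirical loss. For many tasks on one channel, with concentrated learning curves, a greedy rule with quotas is asymptotically optimal among all score-based rules.
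\end{abstract}

\section{Introduction}

Sensor networks, vehicle fleets and federated learning systems collect far more data than their links can carry. A common response is to let each device decide whether its latest observations deserve a transmission. Proposed criteria include the norm of the gradient~\cite{amiri} and the size of the prediction residual~\cite{you,berberidis}.

Gatsis~\cite{gatsis,gatsis2} proposed to measure the informativeness of a batch by its \emph{performance gain}, the decrease in loss that its update would bring. He proved convergence and communication guarantees for linear regression when the gain is known exactly, which requires the data distribution. His rule that estimates the gain from data, and his greedy rule for several tasks, were studied numerically. This leaves open the question behind that work: \emph{how much can be learned from $K$ transmissions chosen among $T$ batches, when the choice must be made from the data alone?}

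Partial answers come from several directions. In fixed dimension, residual-based scheduling has been analyzed through the Cram\'er--Rao bound~\cite{you}, and error bounds are known for censored LMS and RLS~\cite{berberidis}. High-dimensional analyses treat selection before the label is seen~\cite{kolossov,cui}, and the value of labels in selecting data for least squares is studied in~\cite{borodow}. Under bit constraints, regression rates are known up to constant or logarithmic factors~\cite{duchi}, and sharp constants are known for the Gaussian CEO problem~\cite{oohama}. Closest in mechanism, Hadar and Shayevitz~\cite{hadar} showed that the most extreme of $M$ Gaussian samples is worth about $2\log M$ ordinary ones for estimating correlations. A converse for a single correlation appears in~\cite{hlps}. These results do not give the optimum over all schedulers when the dimension is large and the weights have arbitrary structure.

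The purpose of this work is to find that optimum. Suppose the weights were observed directly in white noise, and plot the prediction loss of the Bayes estimate against the observation time. We prove that \emph{optimal scheduling takes the learner to the point where the area under this curve equals $K\log(T/K)$}. No relation is assumed between the dimension and $K$ or $T$, and the prior need not have independent coordinates. The main step is the lower bound. It shows that the record of \emph{any} sparse scheduler, including its silences, is a white-noise observation of the weights up to a negligible amount of information.

The methodology draws on several earlier ideas. The use of extremes follows~\cite{hadar} and successive-refinement source codes~\cite{vst}. The server recursion is a form of Bayesian online learning~\cite{opper,rossi}. The link between information and integrated error is Duncan's theorem~\cite{duncan}. Regularizing a posterior by cheap side information is an idea from~\cite{eldan,elalaoui}, which we implement through the optimality conditions of rate--distortion theory~\cite{csiszar}.

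Section~\ref{sec:setup} formulates the problems. Section~\ref{sec:approach} gives the scheduling rules and proves their optimality. Section~\ref{sec:examples} evaluates the optimum for Gaussian and sparse weights.

\section{Problem Setup}\label{sec:setup}

\subsection{Model for each learning task}

A task is to minimize $J(w)=\frac12\E(y-x^Tw)^2$ over $w\in\mathbb R^n$. As in the experiments of~\cite{gatsis}, the features are Gaussian and the labels are linear with Gaussian noise. The features have mean zero and a known covariance $H\succ0$. Replacing $x$ by $H^{-1/2}x$ and $w$ by $H^{1/2}w$ preserves the loss, so we take
\[
x\sim\mathcal N(0,I_n),\qquad y=x^T\theta+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2),\qquad J(w)=\tfrac12\big(\|\theta-w\|^2+\sigma^2\big),
\]
with $\sigma>0$ and $\eta$ independent of $x$. The true weights $\theta$ are drawn from a known prior $\pi$, which is an arbitrary distribution on the unit ball $\B$. The radius only fixes the units of $y$. Any ill-conditioning of $H$ is absorbed into $\pi$.

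At each step $k=1,\dots,T$ the node collects a fresh batch $(X,y)\in\mathbb R^{N\times n}\times\mathbb R^N$ of $N$ independent samples. For a model $w$, the residual is $r=y-Xw$, the empirical loss is $\hat J(w)=\|r\|^2/(2N)$, and the stochastic gradient is $g=-X^Tr/N$.

\subsection{Scheduling problem for a single task}

The \emph{record} consists of all past decisions $\alpha_k\in\{0,1\}$, all batches with $\alpha_k=1$, and an independent random seed. A \emph{scheduler} chooses $\alpha_k$ as any measurable function of the current batch and the record, subject to $\sum_k\alpha_k\le K$. Discarded batches are thus forgotten, as in~\cite{gatsis}. This is automatic when each batch belongs to a different device. The server outputs any function $\hat w$ of the final record. We seek
\[
\mathcal E(K,T)=\inf\ \E\big[J(\hat w)-J(\theta)\big],
\]
where the infimum is over all schedulers and servers. Since the server receives whole batches, a lower bound on $\mathcal E$ covers gradients and every other kind of message.

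\subsection{Scheduling problem for multiple tasks}

There are $m$ independent tasks, each with its own dimension, prior and noise level. At each step every node computes a score from its current batch and the common record of all tasks. The node with the highest score transmits, with ties broken by index. The estimated-gain and gradient-norm rules compared in~\cite{gatsis} are of this form. Let $\mathcal E_m(T)$ be the infimum, over all scores and servers, of the expected excess loss averaged over the tasks.

\section{Proposed scheduling approach}\label{sec:approach}

\subsection{Scheduling a single task}

Consider the reference experiment
\[
Y_t=t\theta+W_t,\qquad \mu_t=\E[\theta\mid Y_t],\qquad \Ar_t=\int_0^tJ(\mu_s)\,ds,
\]
where $W$ is a standard Brownian motion in $\mathbb R^n$. Thus $\Ar_t$ is the area under the learning curve. The best excess loss reached within area $\rho$, and its mean, are
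\[
\ell(\rho)=\min\{J(\mu_t)-J(\theta):\ \Ar_t\le\rho\},\qquad D(\rho)=\E\,\ell(\rho).
\]
Throughout, $C$ and $c$ are positive constants that depend only on $\sigma$. They are uniform over $\sigma$ in compact subsets of $(0,\infty)$.

\begin{thm}[Area law]\label{thm:main}
Let
\[
L=\log(T/K)\ge3,\qquad R=KL,\qquad \delta=\frac{N\log L}{L}+K^{-1/3}.
\]
For every dimension $n$, every prior $\pi$ on $\B$, and every $\eps\in(0,1)$,
\[
D\big((1+\eps)R\big)-\frac{C\sqrt\delta}{\eps}\ \le\ \mathcal E(K,T)\ \le\ D\big((1-\eps)R\big)+\frac{C\sqrt\delta}{\eps}.
\]
\end{thm}

With $\eps=\delta^{1/4}$, both errors vanish as $\delta\to0$, uniformly in $n$ and $\pi$. The area arises as follows. Residuals have variance $2J(w)$, so the most extreme of $e^L$ batches has $\|r\|^2\approx4LJ(w)$. Its gradient turns out to be a white-noise observation of duration $L/J(w)$. Each transmission therefore adds area $L$, whatever the current loss.

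The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Excess losses on $\B$ are at most $2$, so in both proofs we may assume that $\sqrt\delta/\eps$ is below a small constant. In particular $K$ and $L$ are large and $N\le L$. We set
\[
h=\eps R/(4+\sigma^2),
\]
so that any time interval of length $h$ has area at most $\eps R/2$.

We use the following standard facts, in which $\gamma$ is a standard Gaussian measure.
\begin{itemize}
\item[(F1)] $\E_PZ\le\KL(P\|Q)+\log\E_Qe^Z$.
\item[(F2)] An $a$-Lipschitz function $F$ satisfies $\E_\gamma e^{F-\E_\gamma F}\le e^{a^2/2}$. A Borel set $G$ satisfies $\E_\gamma e^{\mathrm{dist}(\cdot,G)^2/4}\le1/\gamma(G)$~\cite{maurey}.
\item[(F3)] Any law $q$ can be coupled to $\gamma$ with mean squared distance at most $2\KL(q\|\gamma)$~\cite{talagrand}.
\item[(F4)] If $B$ is a Brownian motion in a given filtration under $Q$, and $\KL(P\|Q)\le\Gamma$, then there is an adapted $u$ with $\E_P\int\|u_t\|^2dt\le2\Gamma$ such that $B-\int u\,dt$ is a Brownian motion under $P$ (F\"ollmer's theorem, see~\cite{leonard}).
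\item[(F5)] In the reference experiment, $B_t=Y_t-\int_0^t\mu_s\,ds$ is a Brownian motion in the filtration of $Y$, and $d\mu_t=\mathrm{Cov}(\theta\mid Y_t)\,dB_t$ (see~\cite{elalaoui}).
\end{itemize}

Let $Q$ be the law of $(\theta,Y)$ in the reference experiment. We regard $\mu_t$, $\Ar_t$ and
\[
A_t=\frac12\int_0^t\|\theta-\mu_s\|^2ds,\qquad
\iota_t=\ip{Y_t}{\theta}-\frac t2\|\theta\|^2-\log\int e^{\ip{Y_t}{\theta'}-t\|\theta'\|^2/2}\pi(d\theta')
\]
as fixed functions of $(\theta,Y)$, so that they can be evaluated under other laws. Note that $\Ar_t=A_t+\sigma^2t/2$. We put $\mu_t=\mu_0$ for $t<0$. The symbols $A',\Ar',\ell'$ refer to a second reference experiment with the same $\theta$ and independent noise.

\begin{lem}[Stability]\label{lem:stable}
Let $\delta\in[K^{-1/3},1]$. Suppose $\theta\sim\pi$ and the law $P$ of $(\theta,Y)$ satisfies $\KL(P\|Q)\le C\delta R$. Then there is a random variable $U$ with $\E U\le C\sqrt\delta R$ such that
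\[
|A_t-A'_t|+|\iota_t-A'_t|\le U+3\sqrt\delta\,t\qquad\text{for all }t\ge0.
\]
\end{lem}

\begin{proof}
Put $a=\sqrt\delta$, $f_t=\E_Q[A_t\mid\theta]$, and $U_0=\sup_t\{|A_t-f_t|+|\iota_t-f_t|-at\}$. Under $Q$, It\^o's formula gives $\iota_t=A_t+Z_t$, where $Z_t=\int_0^t\ip{\theta-\mu_s}{dW_s}$ has quadratic variation at most $4t$. Hence $\E_Q[\iota_t\mid\theta]=f_t$ and $\E_Qe^{\beta Z_t}\le e^{2\beta^2t}$. The gradient of $\iota_t$ in $Y_t$ is $\theta-\mu_t$, so (F2) gives $\E_Qe^{\beta(\iota_t-f_t)}\le e^{2\beta^2t}$. By Cauchy--Schwarz, $\E_Qe^{\beta(A_t-f_t)}\le e^{8\beta^2t}$ for all real $\beta$.

Taking $\beta=\pm a/64$ and summing over integer times, and applying the maximal inequality to $e^{\pm aZ_t/4-a^2t/8}$, we obtain
\[
Q\Big(\sup_{k\in\mathbb N}\{2|A_k-f_k|-\tfrac{ak}2\}>x\Big)\le Ca^{-2}e^{-ax/128},\qquad
Q\Big(\sup_t\{|Z_t|-\tfrac{at}2\}>x\Big)\le2e^{-ax/4}.
\]
Since $A_t-f_t$ is $2$-Lipschitz in $t$, the variable $U_0$ is at most $4$ plus the sum of these two suprema. Thus $\E_Qe^{caU_0}\le Ca^{-2}$. Also $\log(1/a)\le\log K\le\delta R$, so (F1) bounds the mean of $U_0$ by $C\sqrt\delta R$ under both $P$ and $Q$. Take $U=U_0+2U_0'$, where $U_0'$ is computed from the second experiment.
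\end{proof}

\begin{lem}[Regularity of the learning curve]\label{lem:regular}
(a) For $1\le h\le t_*$ and $t_*\ge2$,
\[
\E_Q\sup_{0\le s\le t\le t_*}\Big[\frac{A_{t+h}-A_t}{h}-\frac12\|\theta-\mu_s\|^2\Big]_+\le C\sqrt{\frac{\log t_*}{h}}.
\]
(b) If $\KL(P\|Q)\le\Gamma$, then $\E_P\int_0^{t_*}\|\mu_t-\mu_{t-b}\|^2dt\le C(\Gamma+b)$ for all $b,t_*\ge0$.
\end{lem}

\begin{proof}
(a) We have $\frac12\|\theta-\mu_u\|^2-\frac12\|\theta-\mu_s\|^2\le\ip{\mu_s-\mu_u}{\theta-\mu_u}$ and $(\theta-\mu_u)du=dB_u-dW_u$. So for fixed $s\le t$ the bracket is at most
\[
\frac1h\int_t^{t+h}\ip{\mu_s-\mu_u}{dB_u}-\frac1h\int_t^{t+h}\ip{\mu_s-\mu_u}{dW_u}.
\]
Each integral is a martingale in its own filtration, with quadratic variation at most $4h$. The difference is therefore sub-Gaussian with variance proxy $16/h$. This proves the bound for $s,t$ on a grid of mesh $t_*^{-3}$.

Now round general $s,t$ down to the grid. The function $A$ is $2$-Lipschitz. The covariance in (F5) has Frobenius norm at most $1$, so by Burkholder's inequality the oscillation of $\mu$ on one grid cell has fourth moment at most $Ct_*^{-6}$. The largest oscillation over all cells thus has mean at most $Ct_*^{-1/2}\le Ch^{-1/2}$.

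(b) Apply (F4) to $W$ in the filtration of $(\theta,Y)$, and to $B$ in the filtration of $Y$. Under $P$, the drift of $Y$ is $\theta+u_t$ in the first filtration and $\mu_t+u_t'$ in the second, where $\E_P\int\|u\|^2$ and $\E_P\int\|u'\|^2$ are at most $2\Gamma$. The second drift is the conditional expectation of the first. Hence $\bar\mu_t=\E_P[\theta\mid Y_s,\,s\le t]$ satisfies $\E_P\int\|\bar\mu_t-\mu_t\|^2dt\le8\Gamma$. As $\bar\mu$ is a martingale in $\B$,
\[
\int_b^{\infty}\E_P\|\bar\mu_t-\bar\mu_{t-b}\|^2dt=\int_b^{\infty}\big(\E_P\|\bar\mu_t\|^2-\E_P\|\bar\mu_{t-b}\|^2\big)dt\le b.
\]
The times $t\le b$ contribute at most $4b$.
\end{proof}

Both halves of the proof turn transmissions into a path $Y$. Given $\lambda_i\ge0$, $w_i\in\B$ and $\xi_i\in\mathbb R^n$ for $i\le K$, start from $t_0=0$, $Y_0=0$ and set
\begin{equation}\label{eq:path}
t_i=t_{i-1}+\lambda_i^2,\qquad Y_{t_i}=Y_{t_{i-1}}+\lambda_i\xi_i+\lambda_i^2w_i,\qquad \tau=t_K.
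\end{equation}
Interpolate by independent Brownian bridges. After time $\tau$, continue with drift $\theta$ and fresh Brownian noise. Write $e_i=\theta-w_i$ and $V_i=\|e_i\|^2+\sigma^2=2J(w_i)$. Suppose that, given $\theta\sim\pi$ and all variables generated before $\xi_i$, including $\lambda_i$ and $w_i$,
\begin{equation}\label{eq:ideal}
\xi_i\sim\mathcal N(\lambda_ie_i,I).
\end{equation}
Then $(\theta,Y)$ has law $Q$. Indeed, $Y_t-t\theta$ is a concatenation of fresh Brownian paths, each run for a time fixed before it starts.

\subsection{Practical scheduling scheme}\label{sec:upper}

Divide time into $K$ blocks of $M=\lfloor T/K\rfloor$ steps. In block $i$ the node holds a model $w_i$. It transmits once, at the first step $p\in\{1,\dots,M\}$ of the block at which
\begin{equation}\label{eq:rule}
\|y-Xw_i\|\ \ge\ (1-p/M)\sqrt{2L(4+\sigma^2)}.
\end{equation}
It sends only the gradient $g_i$ and the scalar $\|r_i\|$. Let $\hat V_i$ be $\|r_i\|^2/(2L)$, clipped to $[\sigma^2,4+\sigma^2]$. The server starts from $w_1=\mu_0$ and builds the path~\eqref{eq:path} up to time $\tau$, using
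\begin{equation}\label{eq:server}
\lambda_i=\sqrt{2L/\hat V_i},\qquad \xi_i=-\frac{Ng_i}{\|r_i\|},\qquad w_{i+1}=\frac1b\int_{t_i-b}^{t_i}\mu_s\,ds,\qquad b=\frac{2L}{\sigma^2}.
\end{equation}
With $w(t)=w_i$ on $[t_{i-1},t_i)$, it outputs $\hat w=h^{-1}\int_{\tau-h}^\tau w(t)\,dt$. Note that $2h\le\tau\le t_*:=2R/\sigma^2$.

\begin{remark}[Relation to the performance gain]
Rule~\eqref{eq:rule} is a threshold on $\hat J(w_i)$ and costs $O(Nn)$ operations per step. For $N=1$, $\hat J(w_i)$ is the decrease predicted by the estimated gain of~\cite{gatsis} at its best stepsize. The threshold falls so that the node need not know the current loss. The prior enters only at the server, through the denoiser $\mu$.
\end{remark}

We analyze the server in a form that will also apply to multiple tasks. Let $\zeta_i=\|r_i\|/\sqrt{V_i}$ be the normalized residual of the $i$th transmitted batch.

\begin{prop}[Learning guarantee]\label{prop:upper}
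Let $L\ge3$, $R=KL$ and $\max(1/L,K^{-1/3})\le\delta\le1$. Suppose a scheduler makes exactly $K$ transmissions, each decision depends on the current batch only through $\|y-Xw_i\|$, and
\begin{equation}\label{eq:extreme}
\E\sum_{i=1}^K\big(\zeta_i-\sqrt{2L}\big)^2\le C\delta R.
\end{equation}
Then the server~\eqref{eq:server} achieves $\E[J(\hat w)-J(\theta)]\le D((1-\eps)R)+C\sqrt\delta/\eps$.
\end{prop}

\begin{proof}
Condition on $\theta$, the past, the time of the $i$th transmission, and $r_i$. The selection then says nothing more about $X$, so Gaussian conditioning gives
\[
\xi_i=\frac{X^Tr_i}{\|r_i\|}\sim\mathcal N\Big(\frac{\|r_i\|}{V_i}e_i,\ I-\frac{e_ie_i^T}{V_i}\Big).
\]
The divergence of this law from~\eqref{eq:ideal} is at most $2(\|r_i\|/V_i-\lambda_i)^2+\frac12\log(V_i/\sigma^2)$. Clipping moves $\hat V_i$ towards $V_i$, so
\begin{equation}\label{eq:clip}
|\hat V_i-V_i|\le C\,|\zeta_i-\sqrt{2L}|/\sqrt L,\qquad \big|\|r_i\|/V_i-\lambda_i\big|\le C\,|\zeta_i-\sqrt{2L}|.
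\end{equation}
Compare with the process in which each $\xi_i$ follows~\eqref{eq:ideal} and all other conditional laws are unchanged. By the chain rule, the law $P$ of $(\theta,Y)$ satisfies $\KL(P\|Q)\le C(K+\delta R)\le C\delta R$.

Since $\lambda_i^2\le b$, we have $\|w(t)-\mu_t\|^2\le b^{-1}\int_0^{2b}\|\mu_t-\mu_{t-u}\|^2du$. Lemma~\ref{lem:regular}(b) and $b\le C\delta R$ give $\E\int_0^\tau\|w(t)-\mu_t\|^2dt\le C\delta R$. As $J$ is $2$-Lipschitz on $\B$, Cauchy--Schwarz yields
\[
\E\int_0^\tau|J(w(t))-J(\mu_t)|\,dt\le C\sqrt\delta R.
\]
Moreover $\int_0^\tau J(w(t))\,dt=L\sum_iV_i/\hat V_i$. By~\eqref{eq:extreme} and~\eqref{eq:clip}, its mean distance from $R$ is at most $C\sqrt\delta R$. Using also the convexity of $J$, we get
\[
\E|\Ar_\tau-R|\le C\sqrt\delta R,\qquad \E[J(\hat w)-J(\theta)]\le\E\,\frac{A_\tau-A_{\tau-h}}h+\frac{C\sqrt\delta}\eps.
\]
By Lemma~\ref{lem:stable}, both bounds remain true with $\Ar',A'$ in place of $\Ar,A$.

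By Markov's inequality, $\Ar'_{\tau-h}\ge(1-\eps)R$ except with probability $C\sqrt\delta/\eps$. On that event, the minimum defining $\ell'((1-\eps)R)$ is attained at some $s\le\tau-h$. Lemma~\ref{lem:regular}(a) then bounds $(A'_\tau-A'_{\tau-h})/h$ by $\ell'((1-\eps)R)$ plus an error of mean $C\sqrt{\log(t_*)/h}$. Since $\delta\ge R^{-1/3}$ and $\sqrt\delta/\eps$ is small, we have $h\ge1$, and this error is at most $C\sqrt\delta/\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We verify~\eqref{eq:extreme} for rule~\eqref{eq:rule}. Given $\theta$ and $w_i$, the $M$ normalized residuals of block $i$ are independent $\chi_N$ variables. They satisfy
\begin{equation}\label{eq:tails}
\mathbb P(\chi_N>\sqrt N+x)\le e^{-x^2/2},\qquad \mathbb P(\chi_N\ge\sqrt{2L}-1)\ge cL^{-1/2}e^{-L+\sqrt{2L}}.
\end{equation}
The first bound and a union bound over $M\le e^L$ steps give $\E(\zeta_i-\sqrt{2L})_+^2\le CN$.

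After division by $\sqrt{V_i}$, at least $cM/\sqrt L$ of the thresholds lie in $[\sqrt{2L}-2,\sqrt{2L}-1]$. If any of these is exceeded, the transmission happens then or earlier, so $\zeta_i\ge\sqrt{2L}-2$. By~\eqref{eq:tails}, this fails with probability at most $\exp(-ce^{\sqrt{2L}}/L)\le C/L$. Hence $\E(\sqrt{2L}-\zeta_i)_+^2\le C$. The sum in~\eqref{eq:extreme} therefore has mean at most $CKN\le C\delta R$.
\end{proof}

\subsection{Other approaches: no scheduler does better}\label{sec:lower}

A general scheduler may select on the features as well as the labels, and its silences reshape the posterior. We control both effects by giving the server a little side information before each transmission.

\begin{lem}[Side information]\label{lem:side}
Let $\theta$ have any law $\nu_0$ on $\B$, and let $\kappa>0$. There is a random vector $w\in\B$, jointly distributed with $\theta$, such that $w=\E[\theta\mid w]$,
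\[
\E\big[e^{\ip a{\theta-w}}\mid w\big]\le e^{\kappa\|a\|^2/2}\ \ \text{for all }a\in\mathbb R^n,\qquad\text{and}\qquad I(\theta;w)\le\frac{\E\|w-\E\theta\|^2}{2\kappa}.
\]
\end{lem}

\begin{proof}
For a probability measure $q$ on $\B$, let $Z_q(\theta)=\int e^{-\|\theta-w\|^2/2\kappa}q(dw)$. By compactness, some $q$ maximizes $\int\log Z_q\,d\nu_0$. Put
\[
F(u)=\int \frac{e^{-\|\theta-u\|^2/2\kappa}}{Z_q(\theta)}\,\nu_0(d\theta).
\]
Differentiating towards a point mass shows that $F\le1$ on $\B$. By projection onto $\B$, the same holds on $\mathbb R^n$. Since $\int F\,dq=1$, we have $F=1$ $q$-almost everywhere.

Give $(\theta,w)$ the law $\nu_0(d\theta)\,q(dw)\,e^{-\|\theta-w\|^2/2\kappa}/Z_q(\theta)$, whose marginals are $\nu_0$ and $q$. The inequality $F(w+\kappa a)\le1$ is exactly the sub-Gaussian bound, and this bound forces $\E[\theta\mid w]=w$. Finally, comparing $q$ with the point mass at $\E\theta$,
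\[
I(\theta;w)+\frac{\E\|\theta-w\|^2}{2\kappa}=-\E\log Z_q(\theta)\le\frac{\E\|\theta-\E\theta\|^2}{2\kappa}.\qedhere
\]
\end{proof}

\begin{prop}[Limit for all schedulers]\label{prop:lower}
Let $L,R,\delta$ be as in Theorem~\ref{thm:main}. For any scheduler, making a random number $K'\le K$ of transmissions, and any server,
\[
\E[J(\hat w)-J(\theta)]\ \ge\ \E\,\ell'(LK'+\eps R)-C\sqrt\delta/\eps.
\]
\end{prop}

Since $\ell'$ is nonincreasing, this gives the lower bound in Theorem~\ref{thm:main}.

\begin{proof}
Condition on the seed, so that the scheduler is deterministic. If $K'<K$, force one more transmission at an extra step $T+1$. Time is then divided into $\min(K'+1,K)$ \emph{stages}, each ending with a transmission. Whether a stage occurs is known when the previous one ends. Sums over $i$ run over the stages that occur, and $\lambda_i=0$ for the others.

\smallskip\noindent\emph{Step 1: an enlarged record.}
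Put $\kappa=K^{-2/3}/L$. In stage $i$ the server learns the following, in this order.
\begin{enumerate}
\item The vector $w_i$ of Lemma~\ref{lem:side}, applied to its current posterior.
\item The value $\hat V_i$ of $V_i$ rounded down to the grid $\sigma^2+L^{-1}\mathbb Z$. There are at most $4L+1$ possible values.
\item The length $p_i$ of the stage, and the transmitted batch, written as $X_i$ and $r_i=y_i-X_iw_i$.
\item A matrix $\tilde X_i$, which the server draws itself as follows. Let $\gamma$ be the standard Gaussian law on $N\times n$ matrices. Consider the law of $X_i$ given the earlier stages and $(w_i,\hat V_i,p_i,r_i)$, and let $\Omega_i$ be its divergence from $\gamma$. Draw $\tilde X_i$ given $X_i$ from the coupling (F3). Under the same conditioning, $\tilde X_i\sim\gamma$ and $\E\|X_i-\tilde X_i\|_F^2\le2\Omega_i$.
\end{enumerate}
The optimizers in items 1 and 4 can be chosen measurably, by the standard selection theorem. The scheduler ignores the added variables. Let $\mathcal F$ be the final enlarged record, and let $\bar w_i$ be the posterior mean after stage $i$. The sequence $\bar w_0,w_1,\bar w_1,w_2,\dots$ is a martingale in $\B$, so its squared increments have total mean at most $1$. In particular, item 1 reveals at most $1/(2\kappa)\le\delta R$ nats over all stages. Item 4 reveals nothing. Define
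\[
\lambda_i=\frac{\|r_i\|}{\hat V_i},\qquad \xi_i=\frac{\tilde X_i^Tr_i}{\|r_i\|},\qquad
\Lambda(\theta)=\sum_i\Big(\lambda_i\ip{\xi_i}{\theta-w_i}-\frac{\lambda_i^2}2\|\theta-w_i\|^2\Big).
\]
Steps 2--4 prove that
\begin{equation}\label{eq:key}
\Gamma:=I(\theta;\mathcal F)-\E\Lambda(\theta)\le C\delta R.
\end{equation}

\smallskip\noindent\emph{Step 2: the information in one stage.}
Condition on the earlier stages and on $w_i$, and drop the index $i$. Let $\nu$ be the posterior, $e=\theta-w$, and $\eta=r-Xe$. The joint law of $(\theta,\hat V=v,p,X,r)$ is
\begin{equation}\label{eq:joint}
\nu(d\theta)\,S_{v,p}(\theta)\,a_p(X,r)\,\gamma(dX)\,\varphi(r-Xe)\,dr.
\end{equation}
Here $\varphi$ is the density of $\mathcal N(0,\sigma^2I_N)$, and $a_p\in\{0,1\}$ is the decision at the $p$th step of the stage. The factor $S_{v,p}(\theta)\le1$ is the probability, given $\theta$, that $\hat V=v$ and the first $p-1$ steps are silent. The factor $a_p$ cancels in the likelihood ratio. So the information revealed by items 2 and 3 is at most
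\begin{equation}\label{eq:info}
\E\Big[\Psi(X)-\frac{\|\eta\|^2}{2\sigma^2}\Big],\qquad
\Psi(X)=-\log\int S_{v,p}(\theta')\,e^{-\|r-Xe'\|^2/2\sigma^2}\nu(d\theta')\ge0,
\end{equation}
where $e'=\theta'-w$.

Fix $(v,p,r)$ and put $\bar S=\int S_{v,p}\,d\nu$. Averaging $e^{-\|r-Xe'\|^2/2\sigma^2}$ over $X\sim\gamma$ gives $(\sigma^2/V')^{N/2}e^{-\|r\|^2/2V'}$, where $V'=\|e'\|^2+\sigma^2$. We have $V'\ge v$ wherever $S_{v,p}>0$. Hence
\[
\int e^{-\Psi}d\gamma\ge e^{-\Psi_0},\qquad \Psi_0=\frac{\|r\|^2}{2v}+\log\frac1{\bar S}+\frac N2\log\Big(1+\frac4{\sigma^2}\Big).
\]
Since $\Psi\ge0$, the closed set $G=\{\Psi\le\Psi_0+1\}$ has $\gamma(G)\ge e^{-\Psi_0}/2$.

Let $X_0$ be a point of $G$ nearest to $X$, and let $\Delta=\|X-X_0\|_F$. Let $\nu_1$ be the probability measure proportional to $S_{v,p}(\theta')e^{-\|r-X_0e'\|^2/2\sigma^2}\nu(d\theta')$. Its density with respect to $\nu$ is at most $e^{\Psi(X_0)}$. By Lemma~\ref{lem:side}, $\int e^{\ip u{e'}^2/4\kappa}d\nu\le\sqrt2$ for every unit vector $u$. Applying Jensen's inequality $\int F\,d\nu_1\le\log\int e^F d\nu_1$ to each row of $X-X_0$, and then to the residual, gives
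\[
\int\|(X-X_0)e'\|^2d\nu_1\le4\kappa\Delta^2\big(\Psi(X_0)+1\big),\qquad \int\|r-X_0e'\|^2d\nu_1\le2\sigma^2\Psi(X_0).
\]
Jensen's inequality also gives $\Psi(X)-\Psi(X_0)\le\frac1{2\sigma^2}\int(\|r-Xe'\|^2-\|r-X_0e'\|^2)\,d\nu_1$. Expanding the square and using Cauchy--Schwarz,
\begin{equation}\label{eq:psi}
\Psi(X)\le\Psi_0+1+C(\Psi_0+2)\big(\sqrt\kappa\,\Delta+\kappa\Delta^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: selection cannot make these terms large.}
Keep the conditioning of Step 2. Call a random variable $Z$ \emph{moderate} if $\E Z_+^2\le C\,\E(L+\log p)^2$. A sufficient condition is $\E[p^{-2}e^Z]\le C^N$, because $Z-2\log p-N\log C$ then has an exponential upper tail. We show that $\|r\|^2$, $\Psi_0$, $\Delta^2$ and $\Omega$ are moderate.

In~\eqref{eq:joint} we have $a_p\le1$ and $\sum_vS_{v,p}\le1$. Hence $\E[p^{-2}e^{\|r\|^2/4V}]\le2^{N/2}\sum_pp^{-2}$, and $\|r\|^2$ is moderate.

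For each $v$, $\bar S$ is the probability that $\hat V=v$ and the stage lasts at least $p$ steps. It follows that $\mathbb P(\hat V=v,\ \bar S\le u)\le u$. Summing over $v$,
\begin{equation}\label{eq:silence}
\E\log^2(1/\bar S)\le C\log^2L.
\end{equation}
So $\Psi_0$ is moderate.

The density of $(\hat V,p,r,X)$, with $\gamma$ as the reference measure for $X$, is at most $C^N\nu(\hat V=v)$. By (F2), $\int e^{\Delta^2/4}d\gamma\le2e^{\Psi_0}$ for every $(v,p,r)$. Therefore $\E[p^{-2}e^{\Delta^2/4-\Psi_0-\|r\|^2}]\le C^N$, and $\Delta^2$ is moderate.

Let $f(v,p,r)$ be the density of $(\hat V,p,r)$. The conditional density of $X$ is at most $C^N\nu(\hat V=v)/f(v,p,r)$, and so is $e^\Omega$. Thus $\E[p^{-2}e^{\Omega-\|r\|^2}]\le C^N$, and $\Omega$ is moderate.

The function $(L+\log p)^2$ is increasing and concave on $p\ge1$, and $\sum_ip_i\le T+1$. Hence $\sum_i(L+\log p_i)^2\le CKL^2$. Removing the conditioning,
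\begin{equation}\label{eq:moments}
\E\sum_i\big(\lambda_i^4+\Psi_{0,i}^2+\Delta_i^4+\Omega_i^2\big)\le CKL^2.
\end{equation}
In particular, $\tau=\sum_i\lambda_i^2$ has mean at most $CR$.

\smallskip\noindent\emph{Step 4: proof of~\eqref{eq:key}.}
By \eqref{eq:psi}--\eqref{eq:moments} and H\"older's inequality,
\begin{equation}\label{eq:sum}
\E\sum_i\Big(\Psi_i(X_i)-\frac{\|r_i\|^2}{2\hat V_i}\Big)\le CK\big(N+\log L+\sqrt\kappa L^{3/2}+\kappa L^2\big)\le C\delta R.
\end{equation}
In each stage, substituting $Xe=r-\eta$ and completing a square gives
\begin{equation}\label{eq:square}
\frac{\|r\|^2}{2\hat V}-\frac{\|\eta\|^2}{2\sigma^2}-\Big(\frac{r^TXe}{\hat V}-\frac{\lambda^2\|e\|^2}2\Big)
=\frac{\lambda^2(V-\hat V)}2-\frac{\|\eta-\sigma^2r/\hat V\|^2}{2\sigma^2}\le\frac{\lambda^2}{2L}.
\end{equation}
These bounds have total mean at most $CK\le C\delta R$. The term in parentheses is a summand of $\Lambda(\theta)$, except that it has $X$ in place of $\tilde X$. In the expectation of the difference we may replace $\theta$ by $\bar w_i$, because all other factors are known after stage $i$. Therefore
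\[
\E\sum_i\frac{r_i^T(X_i-\tilde X_i)e_i}{\hat V_i}\le\Big(\E\sum_i2\lambda_i^2\Omega_i\Big)^{1/2}\Big(\E\sum_i\|\bar w_i-w_i\|^2\Big)^{1/2}\le C\sqrt K\,L\le C\delta R.
\]
Together with Step 1, \eqref{eq:info}, \eqref{eq:sum}, \eqref{eq:square} and the chain rule, this proves~\eqref{eq:key}.

\smallskip\noindent\emph{Step 5: reduction to the reference experiment.}
Let $\mathbb P$ be the law of $(\theta,\mathcal F)$. List the variables of stage $i$ in the order $w_i,\hat V_i,p_i,r_i,\xi_i,\tilde X_i,X_i$. Under the marginal $\mathbb P_{\mathcal F}$, each $\xi_i$ is standard Gaussian given its predecessors. Hence
\[
\tilde Q=e^{\Lambda(\theta)}\,(\pi\otimes\mathbb P_{\mathcal F})
\]
is a probability measure under which $\theta\sim\pi$ and~\eqref{eq:ideal} holds. Moreover $\KL(\mathbb P\|\tilde Q)=\Gamma$. Build $Y$ by~\eqref{eq:path}. Under $\tilde Q$ the pair $(\theta,Y)$ has law $Q$, so Lemma~\ref{lem:stable} applies under $\mathbb P$. As $\E\tau\le CR$, it gives
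\begin{equation}\label{eq:transfer}
\E|\iota_\tau-A'_\tau|+\E|\iota_{\tau+h}-A'_{\tau+h}|\le C\sqrt\delta R.
\end{equation}

Let $\Phi=\log\int e^{\Lambda}d\pi$, so that $e^\Phi=d\tilde Q_{\mathcal F}/d\mathbb P_{\mathcal F}$. Then $-\Gamma\le\E\Phi\le0$ and $\E\Phi_+\le1$, so $\E|\Phi|\le\Gamma+2$. Up to a term free of $\theta$, $\Lambda(\theta)$ equals $\ip{Y_\tau}\theta-\tau\|\theta\|^2/2$. Thus
\[
\iota_\tau=\Lambda(\theta)-\Phi,\qquad \E\iota_\tau\ge I(\theta;\mathcal F)-\Gamma.
\]
As a function of $\theta$, $e^{\iota_{\tau+h}}$ is a probability density with respect to $\pi$, determined by $(\mathcal F,Y_{\tau+h})$. Therefore
\[
\E\iota_{\tau+h}\le I(\theta;\mathcal F,Y_{\tau+h})\le I(\theta;\mathcal F)+\tfrac h2\,\E\|\theta-\hat w\|^2.
\]
The last step compares the law $\mathcal N(h\theta,hI)$ of the increment with $\mathcal N(h\hat w,hI)$. Subtracting and using~\eqref{eq:transfer},
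\begin{equation}\label{eq:risk}
\E[J(\hat w)-J(\theta)]\ge\E\,\frac{A'_{\tau+h}-A'_\tau}h-\frac{C\sqrt\delta}\eps.
\end{equation}

\smallskip\noindent\emph{Step 6: the area at time $\tau$.}
Put $Z=\sum_i\lambda_i\ip{\xi_i-\lambda_ie_i}{e_i}=\Lambda(\theta)-\frac12\sum_i\lambda_i^2\|e_i\|^2$. By~\eqref{eq:ideal}, $\E_{\tilde Q}e^{\sqrt\delta Z-2\delta\tau}\le1$. Applying (F1) to the positive part of the exponent gives $\E Z_+\le C\sqrt\delta R$. With $\zeta_i=\|r_i\|/\sqrt{V_i}$, we have
\[
\Ar'_\tau=(A'_\tau-\iota_\tau)-\Phi+Z+\frac12\sum_i\lambda_i^2V_i,\qquad \lambda_i^2V_i\le(1+C/L)\,\zeta_i^2.
\]
At every step, transmitted or not, the squared normalized residual is $\chi_N^2$ given $\theta$ and the past. Let $x=(L+\frac N2\log L)/(1-1/L)\le(1+C\delta)L$. Since $\E e^{(1-1/L)\chi_N^2/2}=L^{N/2}$, we have $\E(\chi_N^2/2-x)_+\le e^{-L}=K/T$. Summing over at most $T+1$ steps, $\sum_i\zeta_i^2/2$ is at most $(K'+1)x$ plus a nonnegative variable of mean at most $2K$. Altogether,
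\[
\E(\Ar'_\tau-LK')_+\le C\sqrt\delta R.
\]
So $\Ar'_{\tau+h}\le LK'+\eps R$ except with probability $C\sqrt\delta/\eps$. On that event, the average in~\eqref{eq:risk} is at least $\ell'(LK'+\eps R)$. Since $\ell'\le2$, the proposition follows.
\end{proof}

The proof explains why the simple rule~\eqref{eq:rule} is enough. By~\eqref{eq:silence}, a whole period of silence adds only $O(\log L)$ nats, against an area of $L$ per transmission. By~\eqref{eq:psi}, selecting unusual features is of little use once the posterior is sub-Gaussian at a small scale.

\subsection{Scheduling multiple tasks}

To divide a budget among tasks we assume that their learning curves are predictable. A sequence of tasks has a \emph{concentrated learning curve} if there are deterministic, continuous, nonincreasing functions $\mse:[0,\infty)\to[0,4]$, one for each task, such that
\begin{equation}\label{eq:conc}
\sup_{t\ge0}\ \E_Q\big|\|\theta-\mu_t\|^2-\mse(t)\big|\to0.
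\end{equation}
Define $t(\rho)$ and $d(\rho)$ by
\[
\rho=\frac12\int_0^{t(\rho)}\big(\mse(s)+\sigma^2\big)ds,\qquad d(\rho)=\frac12\mse(t(\rho)).
\]

\begin{lem}\label{lem:conc}
Assume~\eqref{eq:conc} and $R\to\infty$. For fixed $\eps\in(0,1)$,
\[
\sup_{\rho\le2R}\big[D(\rho+\eps R)-d(\rho)\big]_+\to0,\qquad \E\sup_{\rho\le2R}\big[d(\rho+\eps R)-\ell(\rho)\big]_+\to0.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:conc}, $\E\sup_{t\le CR}|A_t-\frac12\int_0^t\mse|=o(R)$. So with probability tending to one, for all $\rho\le2R$, the area is at most $\rho+\eps R$ at time $t(\rho)$ and exceeds $\rho$ at time $t=t(\rho+\eps R/2)$. The first fact gives $\ell(\rho+\eps R)\le\frac12\|\theta-\mu_{t(\rho)}\|^2$, which proves the first claim. The second fact and Lemma~\ref{lem:regular}(a) give, with errors that are uniform in $\rho$ and vanish in mean,
\[
\ell(\rho)\ge\frac{A_{t+h}-A_t}h-o(1)\ge\frac12\mse(t+h)-o(1)\ge d(\rho+\eps R)-o(1).\qedhere
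\]
\end{proof}

The proposed rule is a version of the greedy rule of~\cite{gatsis} with quotas $K_1,\dots,K_m$. Time is divided into frames. In frame $f$, every task with $K_j\ge f$ is served once. At each step, \emph{the task with the largest empirical loss among those still waiting transmits}. Server $j$ runs~\eqref{eq:server} with $K=K_j$ and $L=\log m$. Steps after the last frame are ignored.

\begin{thm}[Multiple tasks]\label{thm:multi}
Let $m\to\infty$, $T/m\to\infty$ and $N\log\log m/\log m\to0$. Suppose the noise levels lie in a fixed compact subset of $(0,\infty)$ and~\eqref{eq:conc} holds uniformly over the tasks. Put
\[
d^*(\rho)=\min\Big\{\frac1m\sum_{j=1}^md_j(\rho_j):\ \rho_j\ge0,\ \sum_j\rho_j\le\rho\Big\}.
\]
Then for every fixed $\eps\in(0,1)$,
\[
d^*\big((1+\eps)T\log m\big)-o(1)\ \le\ \mathcal E_m(T)\ \le\ d^*\big((1-\eps)T\log m\big)+o(1).
\]
The upper bound is attained by the greedy rule with suitable quotas.
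\end{thm}

\begin{proof}
Let $\bar K=T/m$, fix $\beta\in(0,1)$, and put $\eps'=\beta\eps/8$. We prove both bounds with an extra error $2\beta$, and then let $\beta\to0$ slowly.

\emph{Lower bound.} Let $K=\lceil\bar K/\beta\rceil$, $L=\log(T/K)\le\log m$ and $R=KL$. Fix a task $j$, and place the weights and batches of all other tasks in the seed. When $j$ loses a step, the winner is the best of the others, so its identity is determined by the seed and the past. By induction, the common record is a function of the seed and the record of task $j$. Thus task $j$ is served by a single-task scheduler.

Let $K_j'$ be the number of its transmissions. Stop this scheduler after $K$ transmissions, and let the server act as if $j$ had lost all later steps. The output, which we may take in $\B$, changes only if $K_j'>K$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:conc} bound the excess loss of task $j$ from below by
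\[
\E\,d_j(K_j'\log m+2\eps'R)-2\,\mathbb P(K_j'>K)-o(1).
\]
Since $\sum_jK_j'=T$, at most $\beta m$ tasks have $K_j'>K$, and the arguments of the $d_j$ sum to at most $(1+\eps)T\log m$. Averaging over $j$ gives the bound.

\emph{Upper bound.} Now let $L=\log m$, and let $(\rho_j)$ attain $d^*((1-\eps)TL)$. Choose
\[
K_j=\big\lfloor\min(\rho_j/L,\ \bar K/\beta)+\eps\bar K\big\rfloor,\qquad R_j=K_jL,
\]
so that $\sum_jK_j\le T$. We claim that the winners of one frame satisfy $\E\sum(\zeta-\sqrt{2L})^2\le CNm$. By~\eqref{eq:tails}, upward deviations contribute at most $CN$ per step.

For downward deviations, condition on all the weights and on the start of the frame. The variance $V$ of a task stays fixed while it waits. Divide the tasks into at most $CL$ classes, within each of which the variances differ by a factor of at most $1+1/L$. Call a class large while at least $m/L^2$ of its tasks are waiting. At most $Cm/L$ winners come from classes that are not large, and each contributes at most $2L$.

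At any step, by~\eqref{eq:tails}, every large class contains a normalized residual of at least $\sqrt{2L}-1$, except with probability $CL\exp(-ce^{\sqrt{2L}}/L^{5/2})\le C/L$. In that case a winner from a large class has $\zeta\ge(\sqrt{2L}-1)/\sqrt{1+1/L}\ge\sqrt{2L}-2$. The claim follows.

There are at most $2\bar K/\beta$ frames, and $R_j\ge\eps\bar KL/2$ for large $\bar K$. By Markov's inequality over tasks, all but a vanishing fraction of them satisfy~\eqref{eq:extreme} with $\delta=\sqrt{N/L}+K_j^{-1/3}\to0$. Also, all but $\beta m$ tasks have $\rho_j\le\bar KL/\beta$, and these satisfy $(1-2\eps')R_j\ge\rho_j$. For a task with both properties, Proposition~\ref{prop:upper} and Lemma~\ref{lem:conc}, with tolerance $\eps'$, bound the excess loss by $d_j(\rho_j)+o(1)$. Every other task has excess loss at most $2$.
\end{proof}

Each use of the shared channel thus supplies area $\log m$, and this area can be divided freely among the tasks. The effect is a counterpart for learning of multiuser diversity in fading channels~\cite{knopp}.

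\section{Explicit tradeoffs}\label{sec:examples}

When~\eqref{eq:conc} holds and $\delta\to0$, Theorem~\ref{thm:main} and Lemma~\ref{lem:conc} give, for every fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:explicit}
d((1+\eps)R)-o(1)\le\mathcal E(K,T)\le d((1-\eps)R)+o(1).
\end{equation}

\begin{example}[Gaussian weights, arbitrary Hessian]
Let $\theta\sim\mathcal N(0,\Sigma)$, conditioned on $\B$, with $\Tr\Sigma\le1/2$ and $\|\Sigma\|\to0$. In the original coordinates, $\Sigma=H^{1/2}\Sigma_0H^{1/2}$ for a prior covariance $\Sigma_0$.

Without the conditioning, $\theta-\mu_t$ is Gaussian with covariance $\Sigma_t=\Sigma(I+t\Sigma)^{-1}$, and its squared norm has variance at most $\|\Sigma\|$. The conditioning changes $\mu_t$ by $O(\E[(1+\|\theta\|)^2;\ \theta\notin\B])=o(1)$ in mean square, uniformly in $t$. So~\eqref{eq:conc} holds with $\mse(t)=\Tr\Sigma_t$. In the sense of~\eqref{eq:explicit}, the optimal tradeoff is the curve
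\[
K\log\frac TK=\frac12\log\det(I+t\Sigma)+\frac{\sigma^2t}2,\qquad \mathcal E=\frac12\Tr\big[\Sigma(I+t\Sigma)^{-1}\big],\qquad t\ge0.
\]
For $\Sigma=(v_0/n)I$, mean squared error $v$ requires $K\log(T/K)=\frac n2[\log(v_0/v)+\sigma^2(1/v-1/v_0)]$. This has the same form as Oohama's rate function for the Gaussian CEO problem~\cite{oohama}.

With the linear denoiser and no averaging, the server~\eqref{eq:server} becomes the preconditioned gradient step $w_{i+1}=w_i-(N\lambda_i/\|r_i\|)\Sigma_{t_i}g_i$. The gain per unit of area is $-d'=\Tr\Sigma_t^2/(\Tr\Sigma_t+\sigma^2)$. It decreases in $t$, because $(\Tr\Sigma_t^2)^2\le\Tr\Sigma_t\Tr\Sigma_t^3$. The optimal allocation in Theorem~\ref{thm:multi} therefore equalizes this gain across the tasks with $\rho_j>0$.
\end{example}

\begin{example}[Sparse weights]
Split the coordinates into $s$ blocks of length $q=n/s$. In each block, independently, one uniformly chosen weight equals $1/\sqrt s$ and the others are zero. Let $s,q\to\infty$. The squared error is a sum of $s$ independent terms bounded by $4/s$, so~\eqref{eq:conc} holds with $\mse(t)=\E\|\theta-\mu_t\|^2$.

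Within a block, the active coordinate of $Y_t/\sqrt t$ is $\sqrt{t/s}+O(1)$, while the largest of the others is $(1+o(1))\sqrt{2\log q}$. If $t\ge(2+\eps)s\log q$, the largest coordinate is the active one with probability tending to one, so $\mse(t)\to0$. If $t\le(2-\eps)s\log q$, the posterior probability of the active coordinate tends to zero, so $\mse(t)=1-\E\ip\theta{\mu_t}\to1$. The optimal excess loss therefore drops from $1/2$ to $0$ at the sharp threshold
\[
K\log(T/K)=(1+\sigma^2)\,s\log(n/s).
\]
For $T/K=(n/s)^\beta$ and fixed $N$, the threshold is $K=(1+\sigma^2)s/\beta$. When $\beta>1+\sigma^2$, the task is learned from fewer transmissions than it has nonzero weights, even with one sample per batch.
\end{example}

\begin{remark}[The price of estimating the gain]
The exact-gain rule of~\cite{gatsis} gives the node knowledge of $\theta$. In the sparse example, a node with this knowledge could name $\theta$ through its transmission times alone, once $K\log\lfloor T/K\rfloor\ge s\log(n/s)$. Every scheduler that works from the current batch needs $1+\sigma^2$ times this budget. So no estimate of the gain can fully replace knowledge of the distribution.
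\end{remark}

\section{Concluding remarks}

We determined how informative scheduled data can be in Gaussian linear regression. A transmission chosen among $M$ opportunities adds $\log M$ to the area under the Bayes learning curve, and no scheduler or server obtains more to first order. A threshold on the empirical loss attains this value for one task, and a greedy rule with quotas attains it for many.

The results have limitations. They concern sparse communication and batches with $N\log L\ll L$, and the errors decay only as a power of $L=\log(T/K)$. These errors are additive, so they do not resolve excess losses below order $\delta^{1/4}$. The Gaussian assumptions are used in both bounds. Open problems include the exact optimum at a fixed communication rate for general priors, non-Gaussian data, and nodes that keep a limited memory of discarded batches.

\begin{thebibliography}{99}\small
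\bibitem{amiri} M.~M. Amiri, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Update aware device scheduling for federated learning at the wireless edge,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{you} K.~You, L.~Xie, and S.~Song, ``Asymptotically optimal parameter estimation with scheduled measurements,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{berberidis} D.~Berberidis, V.~Kekatos, and G.~B. Giannakis, ``Online censoring for large-scale regressions with application to streaming big data,'' \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{gatsis} K.~Gatsis, ``Adaptive scheduling for machine learning tasks over networks,'' arXiv:2101.10007, 2021.
\bibitem{gatsis2} K.~Gatsis, ``Linear regression over networks with communication guarantees,'' arXiv:2103.04140, 2021.
\bibitem{kolossov} G.~Kolossov, A.~Montanari, and P.~Tandon, ``Towards a statistical theory of data selection under weak supervision,'' in \emph{Proc. ICLR}, 2024.
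\bibitem{cui} H.~Cui, F.~Mignacco, and F.~Mori, ``Towards optimal selection schedules for online active learning,'' arXiv:2610.23477, 2026.
\bibitem{borodow} E.~Borodow, ``The value of labels in data selection for least squares,'' arXiv:2611.28169, 2026.
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and Y.~Zhang, ``Optimality guarantees for distributed statistical estimation,'' arXiv:1405.0782, 2014.
\bibitem{oohama} Y.~Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{hadar} U.~Hadar and O.~Shayevitz, ``Distributed estimation of Gaussian correlations,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{vst} R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, 2014.
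\bibitem{opper} M.~Opper, ``A Bayesian approach to on-line learning,'' in \emph{On-line Learning in Neural Networks}. Cambridge Univ. Press, 1998.
\bibitem{rossi} P.~V. Rossi, Y.~Kabashima, and J.~Inoue, ``Bayesian online compressed sensing,'' \emph{Phys. Rev. E}, 2016.
\bibitem{duncan} T.~E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, 1970.
\bibitem{eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, 2020.
\bibitem{elalaoui} A.~El~Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{csiszar} I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, 1974.
\bibitem{maurey} B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, 1991.
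\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 1996.
\bibitem{leonard} C.~L\'eonard, ``Girsanov theory under a finite entropy condition,'' in \emph{S\'eminaire de Probabilit\'es XLIV}. Springer, 2012.
\bibitem{knopp} R.~Knopp and P.~A. Humblet, ``Information capacity and power control in single-cell multiuser communications,'' in \emph{Proc. IEEE ICC}, 1995.
\end{thebibliography}

\end{document}
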